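# An Inverse Theorem for the Conditional-Vendi Score: When Does a Prompt Kernel Identify a Cluster Variable?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional-Vendi score measures the diversity of a prompt-based generative model through a matrix-based conditional entropy $H(X|T)$. It is usually read as an average of Vendi scores over hidden prompt clusters, and this reading has been justified for prompts drawn from tight, well-separated modes. We ask the inverse question: for which prompt sets and kernels does one partition of the prompts reproduce the score of *every* model? We show that the answer is governed by the log-score $\delta=H(T|T)$ of the model that repeats its prompt. The worst-case error $\Delta$ of the best partition satisfies

$$\delta/3\;\le\;\Delta\;\le\;c\,\delta\,\min\big\{1+\delta^*,\ \sqrt{1+\log d}\,\big\},$$

where $c$ is an absolute constant, $\delta^*$ is the largest value of $\delta$ on a subset of the prompts, and $d$ is the rank of the kernel matrix. The result holds for every normalized kernel and needs no separation assumption. It is a Freiman–Ruzsa theorem for kernel matrices, with Hadamard products in place of sums and partitions in place of subgroups. We also prove a linear bound in terms of a Rényi entropy of order below one. Whether $\Delta\le c\delta$ always holds remains open.

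## 1 Introduction

The outputs of a prompt-based generative model vary because the prompts vary and because the model is random. Jalali et al. (2024) separate these effects using the kernel matrices $K_X$ and $K_T$ of $n$ outputs and their prompts. Their Conditional-Vendi score is the exponential of

$$H(X|T)=H\big(\tfrac1nK_X\odot K_T\big)-H\big(\tfrac1nK_T\big),$$

where $H$ is the entropy of the eigenvalues and $\odot$ is the Hadamard product.

The score needs only one output per prompt. The explanation offered is that the prompt kernel implicitly identifies a cluster variable $G$, and that the score pools the outputs within each cluster. Jalali et al. support this with an aggregation theorem for Gaussian kernels and Rényi orders $\alpha\ge2$. That theorem assumes that the clusters are given, are much narrower than the bandwidth, and are far apart. It does not tell us whether a given prompt set has a cluster variable at all.

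In this work, we show that one experiment tests for it. Consider the *echo model* $X=T$, which returns its prompt. This model adds no randomness, so its Shannon conditional entropy is zero. Its matrix-based conditional entropy,

$$\delta=H\big(\tfrac1nK_T\odot K_T\big)-H\big(\tfrac1nK_T\big),$$

is usually positive. A short argument shows that a large $\delta$ rules out every partition. Our main result is the converse, which constructs a partition from an entropy bound alone.

Our contributions are:

- Bounding the error of the best cluster interpretation from both sides by $\delta$. The bounds match up to a constant whenever $\delta^*$ is bounded, and up to $O(\sqrt{\log n})$ always.
- Showing that a small $\delta$ forces tight, distinguishable modes outside a set of prompts of probability $O(\delta)$.
- Proving a dimension-free linear bound in terms of the Rényi entropy of $K_T\odot K_T$ of any order $\alpha<1$.

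## 2 Related Work

**Kernel-based diversity scores.** Matrix-based joint and conditional entropies are due to Giraldo et al. (2014), and Bach (2022) develops the covariance operator viewpoint. The Vendi score (Friedman & Dieng, 2023) and its order-2 counterpart (Jalali et al., 2023) apply to unconditional models. The closest work to ours is the aggregation theorem of Jalali et al. (2024), which gives a sufficient condition for a cluster interpretation. We work at order 1 and give conditions that are necessary as well as sufficient.

**Classicality of quantum ensembles.** Viewing feature vectors as pure states, $\delta$ is the Holevo information of two copies minus that of one. Horodecki et al. (2005) proposed this difference as a measure of quantumness and showed that it vanishes exactly when the states commute. This is the case $\delta=0$ of our theorem. The quantities $H(G)$ and $H(T|G)$ that we control are classical and quantum compression rates in the sense of Hayden et al. (2002). We know of no earlier dimension-free bound on them in terms of the two-copy difference.

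**Inverse theorems for entropy.** Let $T$ be uniform on $\mathbb F_2^N$ and let $k(t,t')=\mathbb E(-1)^{Z\cdot(t+t')}$ for a random vector $Z$. Then $\delta=H(Z+Z')-H(Z)$, with $Z'$ an independent copy. This is the entropic doubling studied by Tao (2010). Green et al. (2023) show, in any abelian group, that sufficiently small doubling forces proximity to a subgroup. Gowers et al. (2023) remove the smallness condition in $\mathbb F_2^N$. For these kernels, their theorem gives a coset partition with error at most $11\delta$, which is stronger than our bound. Their arguments use the group law, which a general kernel lacks. Mirandola & Zémor (2015) prove a group-free Kneser theorem for the *dimension* of Schur products.

## 3 Preliminaries

Let the prompt $T$ have a distribution $p$ with full support on a finite set $\mathcal T$. The empirical score corresponds to the uniform distribution on the $n$ sample indices. Let $k$ be a real positive semidefinite (PSD) kernel with $k(t,t)=1$. We write $k(t,y)=\langle\phi_t,\phi_y\rangle$ for unit vectors spanning $\mathbb R^d$, so $d$ is the rank of the kernel matrix.

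Logarithms are natural. The symbols $\mathbb E_t$ and $\mathbb E_y$ denote averages under $p$. The letter $c$ denotes absolute constants, and $a\lesssim b$ means $a\le cb$.

### 3.1 Matrix-based entropy

Suppose the finite-valued variables $A,B,\dots$ each carry a normalized kernel. Their joint entropy $H(A,B,\dots)$ is the von Neumann entropy $H(C)=-\operatorname{Tr}C\log C$ of

$$C_{A,B,\dots}=\mathbb E\big[\phi_A\phi_A^\top\otimes\phi_B\phi_B^\top\otimes\cdots\big],$$

and $H(A|B)=H(A,B)-H(B)$. On a sample, this agrees with the Hadamard product definition (Jalali et al., 2024). The order-$\alpha$ entropy is $H_\alpha(C)=\frac1{1-\alpha}\log\operatorname{Tr}C^\alpha$.

A *label* is a variable carrying the kernel $\mathbf 1[g=g']$. For a label $G$, the entropy $H(G)$ is the Shannon entropy, and $H(A|G)=\sum_g\Pr(G=g)H(A|G=g)$.

### 3.2 Standard matrix inequalities

Write $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$. We use four known facts.

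- **(F1)** Applying a quantum channel, such as a partial trace or a measurement, to the conditioning factors cannot decrease conditional entropy. For unit-trace PSD matrices, $D$ is nonnegative and does not increase under partial trace (Lieb & Ruskai, 1973; Lindblad, 1975).
- **(F2)** The logarithm is operator monotone. Moreover, $J^\top(\log Z)J\preceq\log(J^\top ZJ)$ for $Z\succ0$ and every isometry $J$ (Hansen & Pedersen, 2003).
- **(F3)** $H(A|B)\ge0$. This follows from (F2) and $C_{A,B}\preceq I\otimes C_B$.
- **(F4)** For unit-trace $\rho\succeq0$ and $\sigma\succ0$, we have $\log\operatorname{Tr}(\rho\sigma^{-1/2}\rho\sigma^{-1/2})\ge D(\rho\|\sigma)$ (Müller-Lennert et al., 2013).

## 4 Measuring the Error of a Cluster Interpretation

A *model* is a conditional distribution $P_{X|T}$ on a finite set, together with a normalized output kernel. A *partition* is a label $G$ that is a function of $T$. The quantity $\exp H(X|G)$ is the weighted geometric mean of the within-cluster Vendi scores. This is the order-1 limit of the aggregation rule in the theorem of Jalali et al. (2024). We define

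$$\operatorname{err}(G)=\sup_{\text{models}}\big|H(X|T)-H(X|G)\big|,\qquad \Delta=\min_G\operatorname{err}(G).$$

Thus one partition, chosen from the prompts alone, reproduces every model's Conditional-Vendi score within a factor $e^\Delta$. The same holds for the Information-Vendi score $\exp(H(X)-H(X|T))$.

The *echo entropy* is $\delta=H(T|T)=H(T,T)-H(T)$. For nonempty $S\subseteq\mathcal T$, let $\delta(S)$ and $\Delta(S)$ be the corresponding quantities under $p(\cdot|S)$, and put

$$\delta^*=\max_S\delta(S),\qquad \Delta^*=\max_S\Delta(S).$$

The supremum over models can be replaced by the explicit quantity

$$\operatorname{dist}(T,G)=H(T|G)+H(G|T)=2H(T|G)+H(G)-H(T).\tag{1}$$

**Proposition 1.** *Every partition satisfies $\operatorname{err}(G)\le\operatorname{dist}(T,G)\le3\operatorname{err}(G)$ and $\delta\le\operatorname{dist}(T,G)$.*

All proofs are in the Appendix.

## 5 Recovering the Cluster Variable from the Echo Entropy

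Our main result reverses the last inequality of Proposition 1.

**Theorem 1.** *For every finite prompt distribution and every normalized kernel,*

$$\frac{\delta}{3}\le\Delta\le c\,\Lambda\,\delta,\qquad\text{where }\Lambda=\min\big\{1+\delta^*,\ \sqrt{1+\log d}\,\big\}.$$

**Corollary 1.** *We have $\delta^*/3\le\Delta^*\le c\,\delta^*(1+\delta^*)$. If a group acts transitively on $\mathcal T$ and preserves $p$ and $k$, then $\Delta\le c\,\delta(1+\delta)$.*

Therefore, a kernel behaves like a cluster variable on every subset of the prompts exactly when the echo model has a bounded score on every subset. Neither the number of prompts nor the feature dimension enters this equivalence.

For small $\delta$, the clusters have a geometric description. The next theorem is a converse, in entropic form, to the assumption of separated modes.

**Theorem 2.** *There is a partition $G_0$ of $\mathcal T$ into modes $S_1,\dots,S_q$, with $q\ge0$, and a possibly empty exceptional set $R$, such that:*

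1. *$p(R)\le c\delta$;*
2. *$k(t,t')^2\ge0.99$ within each mode, and $\sum_gp(S_g)H(T|T\in S_g)\le4\delta$;*
3. *$H(G_0|T)\le c\delta$.*

For large $\delta$, prompts in the same cluster may have similarity as small as $e^{-O(\delta)}$. An entropy bound locates $\phi_t\otimes\phi_t$ only up to a constant error, which can overwhelm so weak a similarity. We handle this by viewing a spectral truncation of $\phi_t\otimes\phi_t$ as a matrix and running power iteration from a weakly similar prompt. Both the entropy cost of one step and the number of steps grow with the echo entropy. This is the source of the factor $\Lambda$.

A Rényi entropy of order below one makes the truncation error exponentially small, and then boundedly many steps suffice.

**Theorem 3.** *For every $\alpha\in(0,1)$,*

$$\Delta\le\frac{c}{1-\alpha}\Big(1+H_\alpha(T,T)-H(T)\Big).$$

We have not been able to remove $\Lambda$ from Theorem 1. The following result shows that any finite bound in terms of $\delta$ alone would remove it.

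**Proposition 2.** *If $\Delta$ is uniformly bounded over all prompt distributions and kernels with $\delta\le1$, then $\Delta\lesssim\delta$ for all prompt distributions and kernels.*

## 6 Examples

**A Gaussian kernel with no cluster variable.** Take the $n=2^N$ prompts $\{0,1\}^N$ with the uniform distribution. Choose the Gaussian bandwidth so that adjacent prompts have similarity $3/4$. Both $K_T$ and $K_T\odot K_T$ are tensor powers of $2\times2$ matrices. With $h_2$ the binary entropy,

$$\delta=N\big(h_2(7/32)-h_2(1/8)\big)>0.148N.$$

By Theorem 1, every partition misestimates the score of some model by a factor larger than $n^{0.07}$.

**The order-2 echo score does not detect this failure.** Take all two-word prompts over $L$ words, uniformly distributed, with $\phi_{\{i,j\}}=(e_i+e_j)/\sqrt2$. The entries of $K_T$ lie in $\{0,\frac12,1\}$, so the order-2 echo score $\|K_T\|_F^2/\|K_T\odot K_T\|_F^2$ is at most $4$ on every subset. On the other hand, $K_T\odot K_T=\frac12(I+K_T)$ and $H(T)\le\log L$. Concavity of entropy gives $\delta\ge\frac12\log\frac{L-1}2$, so $\Delta$ is unbounded.

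## 7 Conclusion

We showed that the accuracy of the cluster interpretation of Conditional-Vendi is controlled from both sides by the score of the model that repeats its prompt. The lower bound has a small explicit constant and can be evaluated before generating any output. The constants in the upper bounds are large and have not been optimized. The main open problem is whether $\Delta\lesssim\delta$, which would be a polynomial Freiman–Ruzsa theorem for arbitrary kernels.

## A Proofs

### A.1 Proof of Proposition 1

By (F3) and (F1),

$$H(X|T)\le H(X,G|T)=H(G|T)+H(X|G,T)\le H(G|T)+H(X|G).$$

The same holds with $T$ and $G$ exchanged, so $\operatorname{err}(G)\le\operatorname{dist}(T,G)$. Taking $X=T$ in the display gives $\delta\le\operatorname{dist}(T,G)$.

The model $X=G$ gives $H(G|T)\le\operatorname{err}(G)$. Next, let $X$ be the prompt regarded as a label. Then $H(X,T)=H(X,G)=H(X)$, so $|H(T)-H(G)|\le\operatorname{err}(G)$. Therefore

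$$\operatorname{dist}(T,G)=2H(G|T)+H(T)-H(G)\le3\operatorname{err}(G).\qquad\square$$

### A.2 The echo entropy of a single prompt

Put $\psi_t=\phi_t\otimes\phi_t$, $C_1=\mathbb E_t\phi_t\phi_t^\top$ and $C_2=\mathbb E_t\psi_t\psi_t^\top$. A superscript $S$ denotes the same matrix under $p(\cdot|S)$.

If $C_1=\sum_i\lambda_ie_ie_i^\top$, let $U_t$ be a random variable equal to $-\log\lambda_i$ with probability $\langle e_i,\phi_t\rangle^2$. Define $V_t$ in the same way from $C_2$ and $\psi_t$. It is finite because $\psi_t$ lies in the range of $C_2$. Set

$$b_t=\mathbb EU_t,\qquad\delta_t=\mathbb EV_t-b_t,\qquad w_t=1+\delta_t.$$

Then $\mathbb E_tb_t=H(T)$ and $\mathbb E_t\delta_t=\delta$.

**Lemma 1.** *Let $U_t'$ be an independent copy of $U_t$. Then:*

*(a) $\mathbb E\log\cosh\frac{U_t-U_t'}2\le\delta_t$. In particular, $\delta_t\ge0$.*

*(b) $\mathbb E|U_t-b_t|\le2w_t$ and $\mathbb E(V_t-b_t)_+\le2w_t$.*

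*(c) $\delta(S)\le\mathbb E_t[\delta_t\mid t\in S]\le\delta(S)+\log\frac1{p(S)}$ for every nonempty $S$.*

*Proof.* (a) We have $C_2\preceq C_1\otimes I$ and $C_2\preceq I\otimes C_1$. Hence, for $s>0$,

$$(C_2+sI)^{-1}\succeq\tfrac12\big[(C_1+sI)^{-1}\otimes I+I\otimes(C_1+sI)^{-1}\big].$$

Take logarithms, evaluate the quadratic forms at $\psi_t$, and let $s\to0$. This gives

$$\mathbb EV_t\ge\mathbb E\log\frac{e^{U_t}+e^{U_t'}}2=b_t+\mathbb E\log\cosh\frac{U_t-U_t'}2.$$

(b) Since $\log\cosh x\ge|x|-\log2$, part (a) and Jensen's inequality give $\mathbb E|U_t-b_t|\le2\delta_t+2\log2$. In particular, $\mathbb E(b_t-U_t)_+\le\delta_t+\log2$. By (F2),

$$\mathbb E(b_t-V_t)_+\le\langle\psi_t,\log(I+e^{b_t}C_2)\psi_t\rangle\le\mathbb E\log(1+e^{b_t-U_t})\le\delta_t+2\log2.$$

Adding $\mathbb E(V_t-b_t)=\delta_t$ proves the second bound.

(c) The conditional mean equals $\delta(S)+D(C_2^S\|C_2)-D(C_1^S\|C_1)$. The difference of divergences is nonnegative by (F1). It is at most $\log(1/p(S))$ because $C_2^S\preceq C_2/p(S)$. $\square$

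### A.3 Construction of a partition

We first attach a reference matrix to each possible cluster center. For integers $j\le l$, let $P_{jl}$ project onto the eigenspaces of $C_1$ with eigenvalues in $[e^{-l},e^{-j}]$. Define the positive linear map

$$\Phi(Z)=\frac12\sum_{j\le l}e^{2j-l}\,\mathbb E_y\big[\langle\phi_y,P_{jl}ZP_{jl}\phi_y\rangle\,\phi_y\phi_y^\top\big].$$

For every real $u$,

$$\sum_{j\le u\le l}e^{2j-l-u}\le\frac1{(1-e^{-2})(1-e^{-1})}<2.$$

Hence $\operatorname{Tr}\Phi(Z)=\frac12\sum e^{2j-l}\operatorname{Tr}(ZP_{jl}C_1)\le\operatorname{Tr}Z$ for $Z\succeq0$. It follows that

$$\sigma_y=\frac{I}{2d}+\sum_{i\ge1}2^{-i-1}\Phi^i(\phi_y\phi_y^\top)$$

is positive definite and has trace at most one.

**Lemma 2.** *Fix $t$. Let $r\ge200w_t$ and $0<\epsilon\le0.1$ satisfy $\Pr(V_t>b_t+r)\le\epsilon^2$, and put $m=\lceil4r/\log(1/\epsilon)\rceil$. There is a set $N_t\subseteq\mathcal T$ with $p(N_t)\ge e^{-b_t-2r}$ such that every $y\in N_t$ satisfies*

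*(a) $\Pr(|U_y-b_t|\le r+1)\ge e^{-3r}$;*

*(b) $\langle\phi_t,-\log\sigma_y\,\phi_t\rangle\le\min\{14rm,\ \log2d\}$.*

*Proof.* We drop the subscript $t$.

**Step 1: truncation.** For $s\ge0$, let $\Pi_s$ project onto the eigenspaces of $C_2$ with eigenvalues at least $e^{-b-s}$. Let $M_s$ be the vector $\Pi_s\psi$ written as a $d\times d$ matrix. Then

$$\epsilon_s^2:=\|M_s-\phi\phi^\top\|_F^2=\Pr(V>b+s).$$

Put $\xi=C_2^+\Pi_s\psi$, where $C_2^+$ is the pseudoinverse. Since $\Pi_s\psi=C_2\xi$, we have $M_s=\mathbb E_y[\langle\psi_y,\xi\rangle\phi_y\phi_y^\top]$, so $M_s$ is symmetric. Also, $\mathbb E_y\langle\psi_y,\xi\rangle^2=\langle\xi,C_2\xi\rangle\le e^{b+s}$. By Cauchy–Schwarz, for all vectors $u,z$,

$$\langle z,M_su\rangle^2\le e^{b+s}\,\mathbb E_y\big[\langle\phi_y,u\rangle^2\langle\phi_y,z\rangle^2\big].\tag{2}$$

Let $P=P_{jl}$ with $j=\lfloor b-r\rfloor$ and $l=\lceil b+r\rceil$, so that $2j-l\ge b-3r-3$. Apply (2) with $Pu$ in place of $u$, and sum over a rank-one decomposition of $Z\succeq0$. This gives

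$$M_sPZPM_s\preceq2e^{s+3r+3}\,\Phi(Z)\preceq e^{s+4r}\,\Phi(Z).\tag{3}$$

**Step 2: finding centers.** Lemma 1(b) and Markov's inequality give $\|P\phi\|^2\ge0.99$. The matrix $\bar M=PM_rP$ is within $\epsilon$ of $P\phi\phi^\top P$ in operator norm. By Weyl's inequality, its top eigenvalue satisfies $\mu\ge0.89$, and its other eigenvalues have absolute value at most $\epsilon$. A unit top eigenvector $v$ satisfies $Pv=v$ and $\langle v,\phi\rangle^2\ge\mu-\epsilon\ge0.79$. Define

$$N=\{y:\langle\phi_y,v\rangle^2\ge e^{-3r}\}.$$

Property (a) holds because $\|P\phi_y\|^2\ge\langle\phi_y,v\rangle^2$.

We have $\mathbb E_y\langle\phi_y,v\rangle^2=\langle v,C_1v\rangle\le e^{-b+r+1}$. Taking $u=z=v$ and $s=r$ in (2) therefore yields

$$0.79\,e^{-b-r}\le\mathbb E_y\langle\phi_y,v\rangle^4\le p(N)+e^{-b-2r+1}.$$

Hence $p(N)\ge e^{-b-2r}$.

**Step 3: power iteration.** Fix $y\in N$ and put $u=\bar M^m\phi_y/(\mu^m\langle v,\phi_y\rangle)$. Since $\mu\ge\sqrt\epsilon$,

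$$\|u-v\|\le(\epsilon/\mu)^me^{3r/2}\le\epsilon^{m/2}e^{3r/2}\le e^{-r/2}\le0.1.$$

Thus $\|u\|\le1.1$ and $|\langle\phi,u\rangle|\ge0.78$. The vector $z_s=M_su/\langle\phi,u\rangle$ consequently satisfies $\|z_s-\phi\|\le2\epsilon_s$.

We can also write $z_s=\kappa\,M_sP(M_rP)^m\phi_y$ with $\kappa^2\le2^{m+1}e^{3r}$. Applying (3) a total of $m+1$ times gives

$$z_sz_s^\top\preceq\kappa^2e^{s+4r+5rm}\,\Phi^{m+1}(\phi_y\phi_y^\top)\preceq2^{2m+3}e^{s+7r+5rm}\sigma_y\preceq e^{s+13rm}\sigma_y.$$

**Step 4: integrating the tail.** Let $Q_s$ project onto the eigenspaces of $\sigma_y$ with eigenvalues below $e^{-13rm-2s}$. The last display gives $\|Q_sz_s\|^2\le e^{-s}$, and so $\|Q_s\phi\|^2\le2e^{-s}+8\epsilon_s^2$. By Lemma 1(b), $\int_0^\infty\epsilon_s^2\,ds\le2w$. Therefore

$$\langle\phi,-\log\sigma_y\,\phi\rangle\le13rm+2\int_0^\infty\|Q_s\phi\|^2ds\le13rm+4+32w\le14rm.$$

The bound $\log2d$ follows from $\sigma_y\succeq I/(2d)$. $\square$

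We now assign each prompt to its first admissible center in a random order, as in Calinescu et al. (2001).

**Lemma 3.** *Choose $r_t,\epsilon_t,m_t$ as in Lemma 2 for every $t$. Then some partition satisfies*

$$\operatorname{dist}(T,G)\le\mathbb E_t\big[11r_t+2\min\{14r_tm_t,\ \log2d\}\big].$$

*Proof.* Draw $y_1,y_2,\dots$ independently from $p$, and set $G(t)=\min\{i:y_i\in N_t\}$. Since $\operatorname{Tr}\sigma_y\le1$, nonnegativity of relative entropy in each cell gives

$$H(T|G)\le\mathbb E_t\langle\phi_t,-\log\sigma_{y_{G(t)}}\phi_t\rangle\le\mathbb E_t\min\{14r_tm_t,\ \log2d\}.$$

To bound $H(G)$, give index $i$ the weight

$$\omega_i=\langle\phi_{y_i},C_1(I+iC_1)^{-2}\phi_{y_i}\rangle.$$

For every $\lambda>0$, we have $\sum_{i\ge1}\lambda/(1+i\lambda)^2\le1$. Thus $\mathbb E\sum_i\omega_i\le1$, where $\mathbb E$ averages over the centers. Lemma 2(a) gives

$$\omega_{G(t)}\ge\frac{e^{-3r_t}\,e^{-b_t-r_t-1}}{\big(1+G(t)e^{-b_t+r_t+1}\big)^2}.$$

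Since $\mathbb E\,G(t)=1/p(N_t)\le e^{b_t+2r_t}$, Jensen's inequality yields

$$\mathbb E[-\log\omega_{G(t)}]\le b_t+4r_t+1+2\log(1+e^{3r_t+1})\le b_t+11r_t.$$

By Gibbs' inequality, $H(G)\le\mathbb E_t[-\log\omega_{G(t)}]+\log\sum_i\omega_i$. Averaging over the centers shows that some realization has $H(G)\le H(T)+11\,\mathbb E_tr_t$. Equation (1) completes the proof. $\square$

### A.4 Proof of Theorem 2

Let $\varrho(t,y)=\sqrt{1-k(t,y)^2}=\|\psi_t-\psi_y\|/\sqrt2$. This function obeys the triangle inequality. Put $\eta=1/20$, $\beta_0=\eta^2/100$ and $B_t=\{y:\varrho(t,y)\le\eta\}$.

**Step 1: the exceptional set.** We use the pretty good measurement (Hausladen & Wootters, 1994). Define

$$f_t(y)=\langle\phi_y,C_1^{-1/2}\phi_t\rangle,\qquad\beta_t=\mathbb E_y\big[f_t(y)^2\varrho(t,y)^2\big].$$

Note that $\mathbb E_yf_t(y)^2=1$. For $\Sigma=C_1\otimes I$ we have $D(C_2\|\Sigma)=-\delta$, so (F4) gives

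$$\mathbb E_t\beta_t=1-\operatorname{Tr}\big(C_2\Sigma^{-1/2}C_2\Sigma^{-1/2}\big)\le1-e^{-\delta}\le\delta.\tag{4}$$

Let $R=\{t:\beta_t>\beta_0\}$ and $S=\mathcal T\setminus R$. Then $p(R)\le\delta/\beta_0$, which is claim 1. If $S$ is empty, the other claims are trivial, so assume that it is not.

**Step 2: the modes.** For $t\in S$, put

$$\phi_t'=C_1^{-1/2}\,\mathbb E_y[f_t(y)\mathbf 1_{B_t}(y)\phi_y].$$

The map $f\mapsto C_1^{-1/2}\mathbb E_y[f(y)\phi_y]$ is a contraction from $L^2(p)$ to $\mathbb R^d$, and it sends $f_t$ to $\phi_t$. Also, $\mathbb E_y[f_t^2\mathbf 1_{B_t^c}]\le\beta_0/\eta^2=0.01$. Together with Cauchy–Schwarz, these facts give

$$\|\phi_t'-\phi_t\|\le0.1,\qquad\langle\phi_t',C_1\phi_t'\rangle\le\big(\mathbb E_y|f_t|\mathbf 1_{B_t}\big)^2\le p(B_t).\tag{5}$$

If $\varrho(t,y)\le1/4$, then $\langle\phi_t',\phi_y\rangle^2\ge(\sqrt{15/16}-0.1)^2\ge3/4$. By (5),

$$p\{y:\varrho(t,y)\le1/4\}\le\tfrac43\,p(B_t).$$

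Suppose $t,t'\in S$ and $0.1<\varrho(t,t')\le0.2$. Then $B_t$ and $B_{t'}$ are disjoint, and both lie within distance $1/4$ of each of $t$ and $t'$. This forces $p(B_t)+p(B_{t'})\le\frac43\min\{p(B_t),p(B_{t'})\}$, which is impossible.

Hence $\varrho\le0.1$ is an equivalence relation on $S$. Let $S_1,\dots,S_q$ be its classes. Within a class, $k^2\ge0.99$.

**Step 3: entropy within a mode.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $C_1^{S_g}$, with eigenvectors $e_i$. Every $t\in S_g$ has $\langle\phi_t,C_1^{S_g}\phi_t\rangle\ge0.99$. Thus $\lambda_1\ge0.99$, the other eigenvalues are at most $0.01$, and $\langle e_1,\phi_t\rangle^2\ge0.98$.

Apply Lemma 1(a) to $p(\cdot|S_g)$, keep only the pairs of eigenvectors that include $e_1$, and average over $t$. This gives

$$\delta(S_g)\ge2\cdot0.98\sum_{i\ge2}\lambda_i\cdot\frac12\log\frac{\lambda_1}{4\lambda_i}\ge\frac12\sum_{i\ge2}\lambda_i\log\frac1{\lambda_i}.$$

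Moreover, $\lambda_1\log(1/\lambda_1)\le1-\lambda_1\le\sum_{i\ge2}\lambda_i\log(1/\lambda_i)$. Hence $H(T|T\in S_g)\le4\delta(S_g)$. Summing over $g$ and using Lemma 1(c) proves claim 2.

**Step 4: the mass of a mode.** We show that

$$\log\frac1{p(B_t)}\le b_t+c\,\delta_t\qquad(t\in S).\tag{6}$$

Put $Z=U_t+\log p(B_t)$ and $z=\mathbb EZ$. We may assume $z<0$, and we must prove $|z|\lesssim\delta_t$.

First, let $Q$ project onto the eigenspaces of $C_1$ with eigenvalues above $4p(B_t)$. By (5), $\|Q\phi_t'\|\le0.5$ and $\|Q\phi_t\|\le0.6$. Thus $\Pr(Z\ge-\log4)\ge1/2$, and Lemma 1(b) gives

$$|z|\le4w_t+\log4\le6w_t.\tag{7}$$

Second, for the isometry $Ju=u\otimes\phi_t$,

$$J^\top C_2J=\mathbb E_y\big[k(t,y)^2\phi_y\phi_y^\top\big]\preceq(1-\eta^2)C_1+\eta^2p(B_t)I.$$

Let $\chi(x)=\log(1-\eta^2+\eta^2e^x)$. Applying (F2) to $C_2+sI$, evaluating at $\phi_t$, and letting $s\to0$ gives $\mathbb E\chi(Z)\ge-\delta_t$.

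Since $0\le\chi'\le1$ and $0\le\chi''\le1$,

$$\mathbb E\chi(Z)\le\chi(z)+\mathbb E\min\{(Z-z)^2,|Z-z|\}\le\chi(z)+10\delta_t.$$

The last step uses $\min\{x^2,|x|\}\le10\log\cosh(x/2)$, Jensen's inequality and Lemma 1(a). Finally, $\chi(z)\le-\eta^2(1-e^z)\le-\frac{\eta^2}2\min\{1,|z|\}$. We conclude that

$$\min\{1,|z|\}\le22\,\delta_t/\eta^2.$$

If $|z|\le1$, this proves (6). Otherwise it shows $w_t\lesssim\delta_t$, and (7) proves (6).

**Step 5: distinguishing the modes.** The sets $\hat S_g=\bigcup_{t\in S_g}B_t$ are disjoint and contain the respective $S_g$. Hence

$$\sum_gp(S_g)\log\frac{p(\hat S_g)}{p(S_g)}\le\sum_g\big(p(\hat S_g)-p(S_g)\big)\le p(R).$$

Combining this with (6) and claim 1 gives

$$p(S)H(G_0|T\in S)\le\mathbb E_t[b_t\mathbf 1_S]-p(S)\log\tfrac1{p(S)}+c\delta.$$

On the other hand,

$$p(S)H(C_1^S)=\mathbb E_t[b_t\mathbf 1_S]-p(S)D(C_1^S\|C_1)\ge\mathbb E_t[b_t\mathbf 1_S]-p(S)\log\tfrac1{p(S)}.$$

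Let $F$ be the label $\mathbf 1[T\in R]$. The last two displays and claim 2 show that

$$H(G_0|T,F)=\sum_gp(S_g)H(T|T\in S_g)+p(S)\big[H(G_0|T\in S)-H(C_1^S)\big]\lesssim\delta.$$

Since $H(G_0|T)=H(F|T)+H(G_0|T,F)$, it remains to prove $H(F|T)\lesssim\delta$.

**Step 6: distinguishing the exceptional set.** We have $\beta_t=\langle\psi_t,O\psi_t\rangle$ for

$$O=\mathbb E_y\big[C_1^{-1/2}\phi_y\phi_y^\top C_1^{-1/2}\otimes(I-\phi_y\phi_y^\top)\big],\qquad0\preceq O\preceq I.$$

Let $Y$ be a binary label with $\Pr(Y=1|T=t)=\beta_t$. Measuring $\{O,I-O\}$ on the last two factors of $C_{F,T,T,T}$ produces $C_{F,T,Y}$. By (F3) and (F1),

$$H(F|T)\le H(T,T,T)-H(T)+H(F|T,T,T)\le2\delta+H(F|T,Y).\tag{8}$$

Extend $H(W)=-\operatorname{Tr}W\log W$ to all PSD matrices, and put

$$h(W,W')=H(W)+H(W')-H(W+W').$$

This function is nondecreasing in each argument. Indeed, at positive definite arguments its derivative in $W$ along $E\succeq0$ is $\operatorname{Tr}E(\log(W+W')-\log W)\ge0$, and the general case follows by continuity. Concavity of $H$, applied to $aW+W'=a(W+W')+(1-a)W'$, also gives

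$$h(aW,W')\le a\,h(W,W')+(1-a)\operatorname{Tr}W\qquad(0<a<1),\tag{9}$$

where we used $-a\log a\le1-a$.

Take $W=\mathbb E_t[\mathbf 1_R\phi_t\phi_t^\top]$ and $W'=\mathbb E_t[\mathbf 1_S\phi_t\phi_t^\top]$, so that $H(F|T)=h(W,W')$. By (4), the event $Y=1$ contributes at most $\Pr(Y=1)\log2\le\delta$ to $H(F|T,Y)$.

The event $Y=0$ contributes the value of $h$ at the same two averages, weighted by $1-\beta_t$. By monotonicity and (9), this is at most

$$h\big((1-\beta_0)W,W'\big)\le(1-\beta_0)H(F|T)+\beta_0\,p(R)\le(1-\beta_0)H(F|T)+\delta.$$

Substituting into (8) gives $H(F|T)\le4\delta/\beta_0$, which proves claim 3. $\square$

### A.5 Proof of Theorem 1 and Corollary 1

The lower bound follows from Proposition 1.

For the upper bound, take $r_t=200w_t$ and $\epsilon_t=0.1$. These are admissible by Lemma 1(b) and Markov's inequality, and they give $m_t\lesssim w_t$. By Lemma 3,

$$\Delta\lesssim\mathbb E_t\big[w_t+\min\{w_t^2,\log2d\}\big].$$

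We bound the minimum in two ways. First, it is at most $w_t\sqrt{1+\log d}$.

Second, let $\zeta_t=(\delta_t-\delta^*)_+$. Applying Lemma 1(c) to the set $\{t:\zeta_t>s\}$ shows that this set has probability at most $e^{-s}$. Thus $\mathbb E_t\zeta_t\le1$ and $\mathbb E_t\zeta_t^2\le2$. Since $w_t\le1+\delta^*+\zeta_t$,

$$\mathbb E_tw_t^2\le(1+\delta^*)\,\mathbb E_t(w_t+\zeta_t)+\mathbb E_t\zeta_t^2\le4(1+\delta^*)(1+\delta).$$

We have shown that, for every prompt distribution,

$$\Delta\lesssim\Lambda(1+\delta).\tag{10}$$

To remove the additive term, take $G_0$ from Theorem 2. Refine it to $G$ by partitioning $R$ optimally for $p(\cdot|R)$. The chain rule gives

$$\operatorname{dist}(T,G)=H(G_0|T)+\sum_gp(S_g)H(T|T\in S_g)+p(R)\operatorname{dist}_R(T,G),$$

where $\operatorname{dist}_R$ is computed under $p(\cdot|R)$, and the last term is absent if $R$ is empty. By Theorem 2 and Proposition 1,

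$$\Delta\le c\delta+3p(R)\Delta(R).\tag{11}$$

Restricting to $R$ does not increase $\Lambda$. Also, $p(R)\lesssim\delta$, and $p(R)\delta(R)\le\delta$ by Lemma 1. Applying (10) to $R$ and substituting into (11) proves Theorem 1.

Applying Theorem 1 to every subset gives the first statement of Corollary 1. For the second, each symmetry is implemented by an orthogonal map that permutes the $\phi_t$. Transitivity then gives $\delta_t=\delta$ for all $t$, and Lemma 1(c) gives $\delta^*=\delta$. $\square$

### A.6 Proof of Theorem 3

Let $\gamma=1-\alpha$ and $a_t=\gamma^{-1}\log\mathbb Ee^{\gamma(V_t-b_t)}$. Jensen's inequality gives $a_t\ge\delta_t$ and

$$\mathbb E_ta_t\le\gamma^{-1}\log\operatorname{Tr}C_2^\alpha-H(T)=H_\alpha(T,T)-H(T).$$

Take $r_t=200(1+a_t)$. By Markov's inequality, $\Pr(V_t>b_t+r_t)$ is at most $0.01$, and it is also at most $e^{\gamma(a_t-r_t)}\le e^{-\gamma r_t/2}$. We may therefore take $\epsilon_t=\min\{0.1,e^{-\gamma r_t/4}\}$, which gives $m_t\le17/\gamma$. Lemma 3 now yields $\Delta\lesssim\gamma^{-1}\,\mathbb E_t(1+a_t)$. $\square$

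### A.7 Proof of Proposition 2

Suppose that $\Delta\le A$ whenever $\delta\le1$, and consider a prompt distribution with $\delta>1$. Multiply its probabilities by $1/\delta$, and give the remaining mass to a new prompt orthogonal to all the others. The new distribution has echo entropy exactly $1$. By Proposition 1, it has a partition $G$ with $\operatorname{dist}(T,G)\le3A$.

By (F1), conditioning on whether the prompt is new cannot increase $H(T|G)$ or $H(G|T)$. The restriction of $G$ to the original prompts therefore has distance at most $3A\delta$.

Hence $\Delta\le3A(1+\delta)$ for every prompt distribution. Applying this bound to $R$ in (11) gives $\Delta\lesssim\delta$. $\square$
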